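# A Short Proof That the Relevance Vector Machine Decorrelates Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive beamformers degrade when their sources are correlated. Wipf and Nagarajan (2007) proposed replacing the sample covariance with the covariance fitted by the relevance vector machine (RVM). Their main theorem states that, as the noise vanishes, the fit is unique and equals the covariance of uncorrelated sources with the same locations and powers. We give a self-contained proof in two elementary steps: sort the hyperparameters, then rescale the small ones. The printed statement omits an identifiability condition and is false without it. Under the printed hypotheses alone, we show that the RVM decorrelates a sparsest representation of the data. The printed conclusion follows for all linearly independent sources and, for any waveforms, for almost all amplitudes. Their second theorem, on local minima, reduces to one derivative.

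## 1. Introduction

Source localization on a grid starts from the generative model

$$Y=\Phi X+E. \tag{1}$$

Here $Y\in\mathbb C^{d_y\times n}$ holds $n$ snapshots from $d_y$ sensors, $\Phi=[\phi_1,\dots,\phi_{d_x}]$ is a known dictionary, and $E$ is noise. Row $\mathbf x_i$ of $X$ is the waveform at location $i$, and $d_s$ rows are nonzero. The active waveforms may be arbitrarily correlated, and they are necessarily dependent when $n<d_s$.

The RVM (Tipping, 2001) models the sources as uncorrelated. Theorem 1 of Wipf and Nagarajan (2007) asserts that this mismatch is harmless at the global minimum when there are few sources and the noise vanishes. Its proof is a sketch, which quotes a real, single-snapshot case from Wipf (2006) and states that the case extends. Here we prove the complex, multiple-snapshot result directly, using only linear algebra and calculus.

Section 2 recalls the cost function. Section 3 contains the results and the main proof. Section 4 gives two examples showing why the statement takes the form it does, and Section 5 discusses related work.

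## 2. Covariance Estimation for the Adaptive Beamformer

The minimum variance filter at location $i$ is proportional to $S_y^{-1}\phi_i$, where $S_y\triangleq n^{-1}YY^H$. The RVM beamformer substitutes for $S_y$ the matrix

$$\Sigma_y\triangleq\lambda I+\Phi\Gamma\Phi^H,\qquad \Gamma\triangleq\operatorname{diag}(\gamma),$$

where $\gamma\ge0$ minimizes

$$\mathcal L(\gamma)\triangleq\log|\Sigma_y|+\operatorname{tr}(S_y\Sigma_y^{-1}). \tag{2}$$

If $\lambda>0$ and no column of $\Phi$ is zero, a global minimizer exists, because $\mathcal L$ is continuous and tends to infinity with $\|\gamma\|$.

## 3. Analysis

### 3.1. Preliminaries

For a matrix $Z$ with rows $\mathbf z_i$, let $p(Z)$ be the vector of powers $p_i(Z)\triangleq n^{-1}\|\mathbf z_i\|^2$. With $S_\epsilon\triangleq n^{-1}EE^H$, the ideal decorrelated covariance is

$$S_{y^*}\triangleq\Phi\operatorname{diag}(p(X))\Phi^H+S_\epsilon .$$

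The *spark* of $\Phi$ is the size of its smallest dependent set of columns (Donoho & Elad, 2003), or $d_x+1$ if there is no such set. A *representation* is a solution $Z$ of $\Phi Z=\Phi X$, and its *support* is the index set of its nonzero rows. It is *sparsest* if its support has the least possible size. For an index set $A$, we write $\Phi_A$ for the corresponding columns and $Z_A$ for the corresponding rows.

We fix $\Phi$ and $X$ and consider the limit

$$\lambda\to0^+,\qquad S_\epsilon/\lambda\to0. \tag{3}$$

This covers noiseless data, as well as letting $S_\epsilon\to0$ and then $\lambda\to0$. *Eventually* means whenever both quantities in (3) are small enough. The positive constants $c,C$ depend only on $\Phi$ and $X$ and may change from line to line.

We assume $X\ne0$. (If $X=0$, then eventually $S_y\prec\lambda I$, every partial derivative $\phi_i^H\Sigma_y^{-1}(\Sigma_y-S_y)\Sigma_y^{-1}\phi_i$ is positive, and $\gamma=0$ is the only minimizer.)

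### 3.2. Properties of the Global Minimum

**Theorem 1.** *Suppose $d_s<\operatorname{spark}(\Phi)-1$. Eventually, each global minimizer $\gamma$ of (2) has the support of some sparsest representation $Z$, and no two have the same support. Moreover, $\gamma-p(Z)\to0$ in the limit (3).*

*In particular, if $X$ is the only sparsest representation, then the global minimizer is eventually unique, $\gamma\to p(X)$, and $\Sigma_y-S_{y^*}\to0$.*

**Proof:** Let $s$ be the support size of a sparsest representation. Then $1\le s\le d_s$, so any $s+1$ columns of $\Phi$ are independent. Hence a sparsest representation is determined by its support, and there are finitely many. Write $E=\sqrt\lambda\,N$, so that $N\to0$.

*Step 1: Sort.* First evaluate the cost at $p(Z)$ for any sparsest $Z$. There $\Sigma_y$ has $d_y-s$ eigenvalues equal to $\lambda$, and the others are bounded. Also $\Sigma_y^{-1/2}Y=\Sigma_y^{-1/2}(\Phi Z+\sqrt\lambda N)$ is bounded, since $\Sigma_y\succeq p_i(Z)\phi_i\phi_i^H$ and $\Sigma_y\succeq\lambda I$. Therefore

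$$\min\mathcal L\le(d_y-s)\log\lambda+C. \tag{4}$$

Now let $\gamma$ be a global minimizer. Relabel the columns so that $\gamma_1\ge\gamma_2\ge\cdots$, and put $a_k\triangleq\lambda+\gamma_k$ and $\tau\triangleq\operatorname{tr}(S_y\Sigma_y^{-1})$. There are finitely many orderings, so the constants below can be taken uniform over them.

Let $B=[\phi_1,\dots,\phi_{s+1}]$ and $G=\operatorname{diag}(\gamma_1,\dots,\gamma_{s+1})$. Since $B^HB\succeq cI$,

$$|\Sigma_y|\ge|\lambda I+BGB^H|=\lambda^{d_y-s-1}\,|\lambda I+G^{1/2}B^HBG^{1/2}|\ge c\,\lambda^{d_y-s-1}a_1\cdots a_{s+1}.$$

Comparison with (4) gives

$$\sum_{k=1}^{s}\log a_k+\log\frac{a_{s+1}}{\lambda}+\tau\le C. \tag{5}$$

We also have, eventually,

$$\tau\ge c/a_k\quad\text{if}\quad\operatorname{range}(\Phi X)\not\subseteq\operatorname{span}(\phi_1,\dots,\phi_{k-1}). \tag{6}$$

Indeed, fix a unit vector $u$ orthogonal to that span with $u^H\Phi X\neq0$. A positive semidefinite matrix has no eigenvalue above its trace, so $S_y\preceq\tau\Sigma_y$. Thus $c\le u^HS_yu\le\tau\,u^H\Sigma_yu\le C\tau a_k$.

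If (6) applied with $k=s+1$, then (5) would give

$$(s+1)\log a_{s+1}+c/a_{s+1}\le C+\log\lambda .$$

This is impossible for small $\lambda$, because the left side is bounded below over $a_{s+1}>0$. So $A=\{1,\dots,s\}$ is the support of a sparsest representation, which we now call $Z$.

By minimality of $s$, (6) does apply with $k=s$. Then (5) gives $s\log a_s+c/a_s\le C$, which keeps $a_s$ away from zero. Every term in (5) is now bounded below, so every term is also bounded above. Eventually, therefore,

$$c\le\gamma_i\le C\quad(i\in A),\qquad 0\le\gamma_j/\lambda\le C\quad(j\notin A). \tag{7}$$

*Step 2: Rescale.* Put $\xi_i=\gamma_i$ for $i\in A$ and $\xi_j=\gamma_j/\lambda$ for $j\notin A$. By (7), $\xi$ lies in a fixed compact box $K$. We may take $K$ to contain $p\triangleq p(Z)$. Let the columns of $Q$ be an orthonormal basis of $\operatorname{range}(\Phi_A)^\perp$, and change sensor coordinates by the invertible matrix

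$$M\triangleq\begin{bmatrix}\Phi_A^\dagger\\ \lambda^{-1/2}Q^H\end{bmatrix},\qquad\text{so that}\qquad R\triangleq\sqrt\lambda\,M\to\begin{bmatrix}0\\Q^H\end{bmatrix}.$$

The covariance and the data become

$$V\triangleq M\Sigma_yM^H=\operatorname{diag}(\xi_A,0)+R\Big(I+\sum_{j\notin A}\xi_j\phi_j\phi_j^H\Big)R^H,\qquad W\triangleq MY=\begin{bmatrix}Z_A\\0\end{bmatrix}+RN.$$

Thus $\mathcal L=F(\xi)-\log|MM^H|$, where $F\triangleq\log|V|+n^{-1}\operatorname{tr}(W^HV^{-1}W)$, and our minimizer minimizes $F$ on $K$.

The function $F$ is smooth in $(\xi,R,N)$ wherever $V\succ0$. The limit of $V$ is block diagonal and positive definite throughout $K$. So $F$ converges uniformly on $K$, together with its first two derivatives in $\xi$, to

$$F_0(\xi)=\sum_{i\in A}\Big(\log\xi_i+\frac{p_i}{\xi_i}\Big)+\log\Big|I+\sum_{j\notin A}\xi_j\psi_j\psi_j^H\Big|,\qquad\psi_j\triangleq Q^H\phi_j. \tag{8}$$

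Each $\psi_j$ is nonzero, since any $s+1$ columns are independent. Hence $F_0$ is minimized only at $\xi=p$, and the minimizers of $F$ on $K$ tend to $p$.

At $p$ we have $\partial F_0/\partial\xi_j=\|\psi_j\|^2>0$ for $j\notin A$, and the Hessian in $\xi_A$ is $\operatorname{diag}(p_i^{-2})\succ0$. Eventually both positivity statements hold for $F$ on a fixed convex neighborhood of $p$ in $K$. The first forces a minimizer to vanish outside $A$. The second, by strict convexity, allows at most one such minimizer. ∎

The decorrelation is visible in (8). The active block of the limiting covariance is diagonal, so the trace sees only the diagonal of $Z_AZ_A^H$.

The next result shows that the proviso on $X$ excludes no correlation pattern, not even perfect coherence.

**Corollary 1.** *Suppose $d_s<\operatorname{spark}(\Phi)-1$. The global minimizer is eventually unique, and $\Sigma_y-S_{y^*}\to0$, in each of these cases:*

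*(a) The active waveforms are linearly independent.*

*(b) The active waveforms are $\mathbf x_k=\alpha_k\mathbf w_k$, where the $\mathbf w_k$ are any fixed nonzero rows and the real or complex amplitude vector $\alpha$ lies outside a certain finite union of proper subspaces.*

**Proof:** Suppose a representation $Z\ne X$ has a support $J$ of size at most $d_s$. The active columns are independent, so $J$ omits some active index $i$. By the spark condition there is a vector $u$, depending only on $J$ and $i$, with $u^H\Phi_J=0$ and $u^H\phi_i\ne0$. Then $\sum_k(u^H\phi_k)\mathbf x_k=u^H\Phi Z=0$. This relation is impossible in case (a). In case (b) it confines $\alpha$ to a proper subspace, and there are finitely many pairs $(J,i)$. ∎

The proof of Theorem 1 also yields two extensions.

*Several sparsest representations.* We have $|MM^H|^{-1}=\lambda^{d_y-s}|\Phi_A^H\Phi_A|$. So by (8), the least cost on the box belonging to $Z$ is

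$$(d_y-s)\log\lambda+s+\log v(Z)+o(1),\qquad v(Z)\triangleq|\Phi_A^H\Phi_A|\prod_{i\in A}p_i(Z).$$

Eventually only sparsest representations of least volume $v$ are selected. The last sentence of Theorem 1 therefore holds whenever $X$ is the only one of these. Conversely, $\Sigma_y-S_{y^*}\to0$ requires $X$ to be one of them. Indeed, equal limiting covariances have equal ranges, and the spark condition then forces equal supports, so $Z=X$.

*Noise of the order of $\lambda$.* Suppose only that $N$ is bounded, and let the constants depend on the bound. Step 1 is unchanged. Along any subsequence on which $N$ converges, (8) gains a term involving only the $\xi_j$ with $j\notin A$. So $\gamma-p(Z)\to0$ still holds, although we no longer claim exact support or uniqueness.

### 3.3. Properties of Local Minima

The second theorem of Wipf and Nagarajan concerns data that the model can fit exactly. Let $\theta=(\lambda,\gamma)$ range over the nonnegative orthant, as in their proof, or over a slice of it with $\lambda$ fixed.

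**Theorem 2.** *Suppose $S_y=\Sigma_y(\theta^\circ)$ for some admissible $\theta^\circ$. From any $\theta$ with finite cost and $\Sigma_y(\theta)\ne S_y$, the cost strictly decreases along the segment toward $\theta^\circ$. Hence the cost is unimodal, and $\Sigma_y=S_y$ at every local minimum.*

The proof is in the Appendix.

## 4. Examples

Both examples have $n=1$, and $e_i$ denotes a standard basis vector.

*The spark condition does not identify $X$.* The printed theorem claims $\Sigma_y=S_{y^*}$ in the limit for every $X$ with $d_s<\operatorname{spark}(\Phi)-1$. Take

$$\Phi=[e_1,\ e_2,\ e_3,\ e_1+e_2-e_3],$$

which has spark 4. The sources $(1,1,0,0)^T$ and $(0,0,1,1)^T$ both have $d_s=2$ and give the same noiseless data. The $(3,3)$ entry of $S_{y^*}$ is $0$ for the first and $2$ for the second. No estimator can return both, so the printed claim needs a proviso. The volumes are $1$ and $2$, and the RVM selects the first source.

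*The two limits cannot be taken in arbitrary order.* Take

$$\Phi=[e_1,\ e_2,\ e_3,\ e_4,\ e_1+e_2+e_3-e_4],$$

which has spark 5, with $X=(0,0,0,1,1)^T$ and $E=\eta(e_2+2e_3)$. The solutions of $\Phi Z=Y$ are

$$(1-t,\ 1+\eta-t,\ 1+2\eta-t,\ t,\ t)^T.$$

For $\eta=0$ the only sparsest solution is $X$. For $\eta>0$ it is the one with $t=0$, which has three nonzero entries. Apply Theorem 1 to $Y$ regarded as noiseless data. Letting $\lambda\to0$ and then $\eta\to0$ gives $\gamma\to(1,1,1,0,0)^T$, so $\Sigma_y-S_{y^*}\not\to0$. Some relation between $S_\epsilon$ and $\lambda$, such as (3), is therefore necessary.

## 5. Discussion

The principle behind Theorem 1 is due to Wipf and Rao (2004). As $\lambda\to0$, the determinant rewards a covariance of low rank, while the trace forces its range to contain the data. Wipf and Nagarajan (2007) attribute their base case to the thesis of Wipf (2006), which we cite on their authority. Zhang and Rao (2011) give a multiple-snapshot version, assuming that the generating solution is sparsest and that $d_s<(d_y+n)/2$. Comparing coefficients of $\log\lambda$ also underlies work on variational autoencoders (Dai et al., 2018; Wipf, 2023).

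Comparing ranks at fixed $\gamma$ does not by itself control the minimizers, since their coordinates may vanish or diverge at different rates as $\lambda\to0$. Sorting handles all such rates through the single inequality (5). Rescaling then gives the powers, the exact support and uniqueness from the single function (8). These two devices are the simplification offered here. The proof needs no reduction to one snapshot, no sparsity theorem for local minima and no fixed-point equations. We know of no earlier complete proof at this generality.

Other analyses make different assumptions on the sources. Wipf and Rao (2007) treat orthogonal waveforms, and Khanna and Murthy (2022) give probabilistic support guarantees for independent Gaussian sources. Pote and Rao (2020) study correlation as model mismatch and examine the two-source case. Yang et al. (2023) study the robustness of a gridless likelihood method to correlation. The identifiability facts behind Corollary 1 are classical (Wax & Ziskind, 1989; Davies & Eldar, 2012), and their proof is included only for completeness.

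For Theorem 2, the idea of perturbing toward $S_y$ belongs to Wipf and Nagarajan. They use two perturbation parameters, two optimality conditions and an eigenvalue argument, written out for nonsingular $S_y$. Along the single direction $S_y-\Sigma_y$, the derivative is minus a square. The gradient formula involved is standard for linear covariance models (Anderson, 1973), and we claim no novelty for it.

## Appendix: Proof of Theorem 2

Put $D=S_y-\Sigma_y(\theta)\neq0$. Along the segment the covariance is $\Sigma_t=(1-t)\Sigma_y(\theta)+tS_y$, which is positive definite for $0\le t<1$. Since $\Sigma_t-S_y=-(1-t)D$,

$$\frac{d\mathcal L}{dt}=\operatorname{tr}\big[\Sigma_t^{-1}(\Sigma_t-S_y)\Sigma_t^{-1}D\big]=-(1-t)\,\big\|\Sigma_t^{-1/2}D\,\Sigma_t^{-1/2}\big\|_{\mathcal F}^2<0 .\qquad∎$$

No rank assumption on $S_y$ was used. If $S_y\succ0$, the exact fits form the convex set of global minimizers, and every nonempty sublevel set is star-shaped about $\theta^\circ$. If $S_y$ is singular, the cost tends to $-\infty$ along the segment, because $|\Sigma_t|\to0$ and $\operatorname{tr}(S_y\Sigma_t^{-1})\le d_y/t$. One may also admit a singular $\Sigma_y$ whose range contains that of $S_y$, by evaluating (2) on that range. The range of $\Sigma_t$ is constant for $t<1$, so the same calculation applies there.

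## References

- Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1, 135–141.
- Dai, B., Wang, Y., Aston, J., Hua, G., & Wipf, D. (2018). Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. *J. Machine Learning Research*, 19, 1–42.
- Davies, M., & Eldar, Y. (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Information Theory*, 58, 1135–1146.
- Donoho, D., & Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization. *Proc. National Academy of Sciences*, 100, 2197–2202.
- Khanna, S., & Murthy, C. (2022). On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning. *IEEE Trans. Information Theory*, 68. arXiv:1703.04930.
- Pote, R., & Rao, B. (2020). Robustness of sparse Bayesian learning in correlated environments. *Proc. IEEE ICASSP*.
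- Tipping, M. (2001). Sparse Bayesian learning and the relevance vector machine. *J. Machine Learning Research*, 1, 211–244.
- Wax, M., & Ziskind, I. (1989). On unique localization of multiple sources by passive sensor arrays. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 37, 996–1000.
- Wipf, D. (2006). *Bayesian Methods for Finding Sparse Representations*. PhD thesis, UC San Diego.
- Wipf, D. (2023). Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations. *Proc. 40th International Conference on Machine Learning*, 37108–37132.
- Wipf, D., & Nagarajan, S. (2007). Beamforming using the relevance vector machine. *Proc. 24th International Conference on Machine Learning*.
- Wipf, D., & Rao, B. (2004). Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Processing*, 52, 2153–2164.
- Wipf, D., & Rao, B. (2007). An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Processing*, 55, 3704–3716.
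- Yang, Z., Chen, X., & Wu, X. (2023). A robust and statistically efficient maximum-likelihood method for DOA estimation using sparse linear arrays. *IEEE Trans. Aerospace and Electronic Systems*, 59.
- Zhang, Z., & Rao, B. (2011). Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning. *IEEE J. Selected Topics in Signal Processing*, 5, 912–926.
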